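# Unequal Subacquisitions in Time-Resolved Focused Ion Beam Microscopy: Minimax Error, Estimators, and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-resolved measurement reduces source shot noise in focused ion beam microscopy by reading the detector $n$ times per pixel. Existing analyses space the readings equally or let them become continuous. We ask where a given number of readings should be placed, and how small the mean-squared error (MSE) can then be. For a secondary electron yield in $[H,2H]$ and any dose $\lambda\ge H$, we determine the minimax MSE over all divisions of the dwell time, for every $n$, up to absolute constant factors. Let $V=H^2/\lambda$, the order of the conventional MSE. For fixed $n$ and large $V$, the answer has order $V^{2^{1-n}}(\log V)^{1-2^{1-n}}$, so each additional reading roughly takes the square root of the error. At high yield, the MSE of an ion-counting oracle is reached within a constant factor by $\Theta(\lambda/H+\log\log(3+V))$ well-chosen subacquisitions. Equal subacquisitions require $\Theta(\lambda/H+(\lambda^2H^{-1}\log H)^{1/3})$, although their Fisher information already has oracle order with $\Theta(\lambda/H)$.

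## I. Introduction

A focused ion beam (FIB) microscope estimates, at each pixel, the mean number $\eta$ of secondary electrons (SEs) released per incident ion. The number of ions is random and unobserved. At dose $\lambda$, this raises the MSE from about $\eta/\lambda$ to $\eta(\eta+1)/\lambda$. Peng, Murray-Bruce, Berggren, and Goyal [1] showed that much of the loss can be recovered by dividing the dwell time into $n$ equal *subacquisitions*.

Peng, Murray-Bruce, and Goyal [2] developed the theory of this method. They showed that the Fisher information (FI) tends to $\lambda(1/\eta-e^{-\eta})$ as $n\to\infty$, and they proposed choosing $n$ from the FI curve. For $\eta=3$, their example asks for $\lambda/n<0.1$. Later work treats detection problems and imperfect detectors in continuous time [3] and demonstrates ion counting experimentally [4]. For another compound Poisson model, Duval and Hoffmann [5] quantify how FI varies with the spacing of equally spaced observations.

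Each reading must be digitized and stored, so it is natural to fix $n$ and ask whether the subacquisitions should be equal. We have found no treatment of this question, and no finite-$n$ minimax result for this model. The answer is that they should be very unequal when the yield is high. It also turns out that FI does not predict how many are needed.

The reason can be seen heuristically. In a subacquisition of dose $a\eta$, the SE count divided by $\eta$ is an integer plus noise of variance about $a$. For small $a$, its distribution is a comb. Changing $\eta$ by $d$ moves the center of the comb by about $ad$ teeth. The subacquisition therefore measures $\eta$ with variance about $1/a$, but only modulo $1/a$. Equal subacquisitions all share this ambiguity, and FI does not see it. Unequal ones can resolve each other's ambiguities.

Several of these ideas have precedents. Estimating a unit from noisy integer multiples is the quantum-hunting problem of Kendall [6], and discrete peaks are used to calibrate image sensor gain [7]. Failure of the Cramér–Rao bound through ambiguity is classical in delay estimation [8]. Coarse-to-fine removal of ambiguity is standard in phase and frequency estimation, where the scales grow geometrically [9], [10]. Here the precision of a measurement is tied to its period, which leads instead to repeated square roots. Schedules of that shape arise for different reasons in batched bandits [11].

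### A. Main Contributions

- *The minimax MSE for every number of readings.* Theorem 1 gives matching upper and lower bounds, including logarithmic factors, uniformly in dose, yield, and $n$.
- *A ladder estimator.* It uses each estimate of $\eta$ to count the ions in a longer subacquisition.
- *A lower bound for all divisions of the dwell time.* Simultaneous Diophantine approximation shows that no choice of incommensurate lengths improves on the order achieved by the ladder.
- *The cost of equal subacquisitions.* Theorem 2 determines how many are needed to match the oracle. At $\lambda=H$, the number has order $(H\log H)^{1/3}$, compared with $\log_2\log H+O(1)$ for the best division.

### B. Outline

Section II gives the model and the basic bounds. Section III treats the best division of the dwell time, and Section IV treats equal division. Section V concludes. Longer derivations are in the appendices.

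## II. Measurement Model and Basic Analyses

### A. Measurement Model

We use the direct-detection model of [2] with subintervals of arbitrary length. A *division* is a list of positive doses $\mu_1,\dots,\mu_n$ with sum $\lambda$, fixed before acquisition. The observations $Y_1,\dots,Y_n$ are independent, with

$$M_k\sim\mathrm{Poisson}(\mu_k),\qquad Y_k\mid M_k\sim\mathrm{Poisson}(M_k\eta).$$

The ion counts $M_k$ are not observed. We write $P(y;\eta,\mu)$ for the Neyman Type A mass function of one observation at dose $\mu$.

Throughout, $\lambda\ge H\ge1$ and $V=H^2/\lambda$, so $V\le H$. The minimax MSE of a division is

$$R=\inf_{\widehat\eta}\ \sup_{\eta\in[H,2H]}\mathrm E\,(\widehat\eta-\eta)^2 .$$

Let $R_n^*$ be the infimum of $R$ over divisions into $n$ parts, and let $R_n^{\rm eq}$ be its value for the equal division. Splitting a subinterval cannot increase $R$. The conventional estimator $\sum_kY_k/\lambda$ has MSE at most $6V$. An oracle that observes the ion counts has MSE of order $H/\lambda$.

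The letters $c$ and $C$ denote positive absolute constants that may change between appearances. We fix $c_0=10^{-4}$, and $H_0$ is a sufficiently large absolute constant. The distance from $x$ to the nearest integer is $\|x\|$.

### B. Fisher Information

Let $\mathcal I(\eta;\mu)$ be the FI about $\eta$ in one subacquisition. Appendix A proves the following.

**Lemma 1.** *For all $\eta,\mu>0$, $\ \mathcal I(\eta;\mu)\le\min\{\mu/\eta,\ \mu/\eta^2+2\}$.*

The van Trees inequality [12], with the cosine-squared prior on $[H,2H]$, gives

$$R\ \ge\ \Big(\frac{4\pi^2}{H^2}+\sup_{\eta\in[H,2H]}\sum_k\mathcal I(\eta;\mu_k)\Big)^{-1}.\tag{1}$$

Since $4\pi^2/H^2\le40/V$, every division satisfies

$$R\ge cH/\lambda,\qquad R\ge(2n+41/V)^{-1}.\tag{2}$$

### C. Distinguishing Two Yields

Define the Hellinger affinity

$$A_\mu(\eta,\eta')=\sum_y\sqrt{P(y;\eta,\mu)P(y;\eta',\mu)}.$$

Appendix B proves the next two lemmas. The first makes the ambiguity modulo $1/a$ precise, and the second limits it.

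**Lemma 2.** *Let $\mu=aH$ and $0\le d\le H/2$. Then*

$$-\log A_\mu(H,H+d)\le\min\Big\{\frac{ad^2}{8},\ \frac{\|ad\|^2}{a}+\frac{2(a+1)d^2}{H}\Big\}.$$

**Lemma 3.** *Let $2\le\mu\le c_0H$, let $\eta,\eta'\in[H,2H]$, and put $d=|\eta-\eta'|$. Then:*

1. $1-A_\mu(\eta,\eta')\ge c\min\{1,d^2/H\}$.
2. *If $d\le c_0H/\mu$, then* $1-A_\mu(\eta,\eta')\ge c\min\{1,\mu d^2/H\}$.

We use Le Cam's two-point bound [13] in the form

$$R\ge\frac{d^2}{8}\prod_kA_{\mu_k}(H,H+d)^2,\qquad 0\le d\le H.\tag{3}$$

It holds because the two squared errors sum to at least $d^2/2$, and two mass functions with affinity $A$ satisfy $\sum\min(P,P')\ge A^2/2$.

### D. Maximum Likelihood on a Grid

Consider a *batch* of $B$ subacquisitions, each of dose $\mu\in[2,c_0H]$. Let $J\subset[H,2H]$ be a closed interval of length $|J|$, and put $h=\sqrt{H/(B\mu)}$. The *grid estimator* maximizes the likelihood of the batch over the points of $J$ spaced $h$ apart from its left endpoint. Appendix C proves the following.

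**Lemma 4.** *For $\eta\in J$ and $q\in\{2,6\}$, the grid estimator satisfies*

$$\mathrm E|\widehat\eta-\eta|^q\le Ch^q+C\frac{|J|^{q+1}}{h}\Big(e^{-cB}+\mathbb 1_{\{|J|>c_0H/\mu\}}\,e^{-cBH/\mu^2}\Big).$$

## III. Optimally Divided Dwell Time

### A. Minimax Error

Put

$$\ell=\max\{1,\log V\},\qquad n_0=1+\lfloor\log_2\ell\rfloor,\qquad\epsilon_n=2^{1-n},\qquad x_n=\epsilon_n\ell,$$

and define

$$\psi_n=\begin{cases}V^{\epsilon_n}\,x_n^{\,1-\epsilon_n},&n\le n_0;\\[2pt](1/V+n-n_0)^{-1},&n>n_0.\end{cases}$$

**Theorem 1.** *For all $\lambda\ge H\ge1$ and $n\ge1$,*

$$c\,(H/\lambda+\psi_n)\ \le\ R_n^*\ \le\ C\,(H/\lambda+\psi_n).$$

For large $V$, one, two, and three readings give MSEs of order $V$, $\sqrt{V\log V}$, and $V^{1/4}(\log V)^{3/4}$. The MSE reaches constant order after $n_0$ readings. It then falls as $1/(n-n_0)$ until it meets the oracle level.

**Corollary 1.** *If $n\ge n_0+\lambda/H$, then $R_n^*\le CH/\lambda$. Conversely, for each $\kappa\ge1$ there are positive constants $c_\kappa,C_\kappa,H_\kappa$ such that, for $H\ge H_\kappa$, the bound $R_n^*\le\kappa H/\lambda$ requires*

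$$n\ge n_0+c_\kappa\lambda/H-C_\kappa .$$

The first statement is immediate from Theorem 1. For the converse, the theorem gives $\psi_n\le C\kappa H/\lambda$. If $n>n_0$, this rearranges to the claim, since $1/V=\lambda/H^2$. If $n\le n_0$ and $V<e$, then $\psi_n=V$, which is impossible for large $H$. If $n\le n_0$ and $V\ge e$, then $\psi_n\ge\exp(2^{n_0-n})$, so both $n_0-n$ and $\lambda/H$ are bounded in terms of $\kappa$.

The rest of this section proves Theorem 1. For the upper bound we may assume $H\ge H_0$, since otherwise the conventional MSE is at most $6H_0H/\lambda$.

### B. The Ladder Estimator

Let $n\le n_0$. The first subacquisition is long, with $\mu_1\ge\lambda/2$, and takes whatever dose is not used elsewhere. Let $\widehat\eta_1$ be $Y_1/\mu_1$ clipped to $[H,2H]$.

If $n\ge2$, then $V>e$. Put $K=2^{15}$ and

$$v_k=Ke^{x_k}x_k^{1-\epsilon_k}\quad(k\ge1),\qquad\mu_k=\frac{H}{8v_k}\quad(2\le k\le n).$$

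For $k\le n_0$, we have $v_k=K\psi_k$, $x_k\ge2^{n_0-k}$, and $v_{k+1}^2/v_k=2^{\epsilon_k-2}Kx_k$. Therefore

$$Ke^{x_k}\le v_k\le Ke^{2x_k},\qquad v_{k+1}^2/v_k\ge Kx_k/4,\qquad v_{k+1}\le v_k/2.\tag{4}$$

In particular, the short subacquisitions have total dose at most $\lambda/4$.

For $k=2,\dots,n$, perform two steps.

1. Let $\widehat M_k$ be the positive integer nearest to $Y_k/\widehat\eta_{k-1}$.
2. Let $\widehat\eta_k$ be $Y_k/\widehat M_k$ clipped to $[H,2H]\cap[\widehat\eta_{k-1}-v_k,\ \widehat\eta_{k-1}+v_k]$.

Like the quotient mode estimators of [2], this divides an SE count by an estimated ion count. Here the count comes from rounding, so a subacquisition may contain many ions.

### C. Analyzing the Ladder Estimator

**Proposition 1.** *For $H\ge H_0$, $n\le n_0$, and $\eta\in[H,2H]$, $\ \mathrm E|\widehat\eta_n-\eta|^6\le C\psi_n^3$.*

*Proof.* If $X$ is Poisson with mean $\nu\le\bar\nu$, Bernstein's inequality gives

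$$\mathrm P(|X-\nu|\ge s)\le2e^{-s^2/(4\bar\nu)},\qquad0\le s\le\bar\nu.\tag{5}$$

For $s\le H$, apply (5) to $M_1$ with deviation $\mu_1s/(4H)$. Then apply it to $Y_1$, given $M_1\le2\mu_1$, with deviation $\mu_1s/2$. This yields

$$\mathrm P(|\widehat\eta_1-\eta|\ge s)\le4e^{-s^2/(128V)}.\tag{6}$$

By clipping, (6) also holds for $s>H$. This proves the case $n=1$.

For $n\ge2$, define $G_1=\{|\widehat\eta_1-\eta|\le v_2\}$ and

$$G_k=\{|M_k-\mu_k|\le\mu_k/2,\ \ |Y_k-M_k\eta|\le\mu_kv_{k+1}/2\},\qquad2\le k\le n.$$

Since $v_2^2=K^2V\ell/2$, (6) gives $\mathrm P(G_1^c)\le4e^{-16\ell}$. Also $v_2\le K\sqrt{H\log H}$, so for $H\ge H_0$ we have $\mu_k\ge256\log H\ge256x_k$. Hence

$$\mathrm P(G_k^c)\overset{(a)}{\le}2e^{-\mu_k/16}+2e^{-v_{k+1}^2/(512v_k)}\overset{(b)}{\le}4e^{-16x_k},$$

where (a) uses (5) with $\bar\nu=\mu_k$ and $\bar\nu=4\mu_kH$, and (b) uses (4).

Suppose that $|\widehat\eta_{k-1}-\eta|\le v_k$ and that $G_k$ holds. Then

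$$\Big|\frac{Y_k}{\widehat\eta_{k-1}}-M_k\Big|\le\frac{|Y_k-M_k\eta|+M_kv_k}{H}\le\frac1{32}+\frac3{16}<\frac12,$$

so $\widehat M_k=M_k$. The clipping interval contains $\eta$, and therefore

$$|\widehat\eta_k-\eta|\le2|Y_k-M_k\eta|/\mu_k\le v_{k+1}.\tag{7}$$

By induction, (7) holds on $G_1\cap\dots\cap G_k$. We split the sixth moment into three parts.

- *All the events hold.* The sixth central moment of a Poisson variable with mean $\nu$ is $15\nu^3+25\nu^2+\nu$. By (7), the contribution is at most $C(H/\mu_n)^3\le C\psi_n^3$.
- *The first failure is $G_k$ with $k\ge2$.* Clipping bounds the final error by $v_k+\sum_{j\ge k}v_j\le3v_k$. These cases contribute at most $C\sum_ke^{12x_k}e^{-16x_k}\le C$.
- *$G_1$ fails.* The final error is at most $|\widehat\eta_1-\eta|+2v_2\le3|\widehat\eta_1-\eta|$. By Cauchy–Schwarz and (6), the contribution is at most $CV^3e^{-8\ell}\le C$.

Since $\psi_n\ge1$ when $2\le n\le n_0$, the proposition follows. ∎

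### D. Using More Than $n_0$ Subacquisitions

Let $n>n_0$. The ladder with $n_0$ subacquisitions gives an estimate $\theta_0$ with

$$\mathrm E|\theta_0-\eta|^6\le C\psi_{n_0}^3\le C\min\{1,V\}^3.\tag{8}$$

This proves the upper bound for $n=n_0+1$. For larger $n$, put

$$B=\min\{\lfloor(n-n_0)/2\rfloor,\ \lfloor\lambda/H\rfloor\},\qquad r=\min\{B,H\}^{1/4}.$$

Add two batches of $B$ subacquisitions, with doses $c_0H/(2r)$ and $c_0H/2$ per subacquisition. Their total dose is at most $\lambda/4$, and both doses are at least 2 for $H\ge H_0$.

Let $\theta_1$ be the grid estimate from the first batch on $[\theta_0-r,\theta_0+r]\cap[H,2H]$. Let $\theta_2$ be the grid estimate from the second batch on $[\theta_1-1,\theta_1+1]\cap[H,2H]$. Each interval is independent of the batch used on it, and the indicator in Lemma 4 vanishes both times. We split the MSE of $\theta_2$ into three parts.

- *$|\theta_1-\eta|\le1$.* Lemma 4 bounds the contribution by $C/B$.
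- *$|\theta_0-\eta|\le r$ and $|\theta_1-\eta|>1$.* The squared error is at most $4|\theta_1-\eta|^6$. By Lemma 4, the contribution is at most $C(r/B)^3+Cr^7B^{1/2}e^{-cB}\le C/B$.
- *$|\theta_0-\eta|>r$.* The squared error is at most $9|\theta_0-\eta|^6/r^4$. By (8), the contribution is at most $C\min\{1,V\}/\min\{B,H\}$. This is at most $C/B$, because $V/H=H/\lambda\le1/B$.

Using the better of $\theta_0$ and $\theta_2$ gives $R_n^*\le C\min\{V,1/B\}\le C(H/\lambda+\psi_n)$. This completes the upper bound.

### E. A Lower Bound for Every Division

Fix a division with minimax MSE $R$. Put $a_k=\mu_k/H$ and reorder so that $a_1\ge\dots\ge a_n$. Define

$$T_i=\frac1V+\sum_{k\ge i}a_k\quad(1\le i\le n+1),\qquad\bar R=\max\{R,1\},\qquad\tau=1+\log\bar R.$$

Note that $T_1\ge1$ and $T_{n+1}=1/V$. If the $T_i$ decrease too quickly, some distant yield is an alias of $H$ in all the long subacquisitions at once, and the short ones are too weak to reject it. Appendix D turns this observation into the following bound.

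**Proposition 2.** *If $1\le p\le n$ and $T_p\ge1$, then*

$$\log(V/\tau)\le2^{n-p}\big(\log(\bar R/\tau)+Cp^2\big).$$

By (2), it remains to prove $R\ge c\psi_n$. Let $p\le n$ be the largest index with $T_p\ge1$, so that $\sum_{k>p}a_k<1$. Apply the second bound of Lemma 1 for $k\le p$ and the first for $k>p$. The total FI is then at most $1/V+2p+1$, and (1) gives

$$R\ge c/(1/V+p).\tag{9}$$

If $V<e$, then $n_0=1$ and $\psi_n=(1/V+n-1)^{-1}$ for all $n$, so (9) suffices.

Now let $V\ge e$. We claim that

$$R\ge c/\max\{1,n-n_0\}.\tag{10}$$

This is trivial if $R\ge1$. Otherwise $\bar R=\tau=1$, and Proposition 2 gives $2^{n_0-1}\le\log V\le Cp^22^{n-p}$. Thus $p\le C\max\{1,n-n_0\}$, and (9) gives (10).

For $n>n_0$, (10) is the desired bound. For $n\le n_0$, it shows that $R\ge c\bar R$. Applying Proposition 2 with the index 1 gives

$$\bar R\ge c\,\tau^{1-\epsilon_n}V^{\epsilon_n}.$$

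In particular $\bar R\ge ce^{x_n}$, so $\tau\ge\max\{1,x_n-C\}\ge cx_n$. Substituting this back gives $\bar R\ge c\psi_n$, which completes the proof of Theorem 1. ∎

## IV. Equally Divided Dwell Time

### A. Number of Subacquisitions Needed

Define

$$n_{\rm eq}=\frac\lambda H+\Big(\frac{\lambda^2\log2H}{H}\Big)^{1/3}.$$

**Theorem 2.** *Let $\lambda\ge H\ge1$.*

1. *If $\lambda\le H^2$ and $n\le\frac13(\lambda^2/H)^{1/3}$, then $R_n^{\rm eq}\ge c\min\{V,H/n\}$.*
2. *If $n\ge Cn_{\rm eq}$, then $R_n^{\rm eq}\le CH/\lambda$.*
3. *For each $\kappa\ge1$ there are $c_\kappa,H_\kappa>0$ such that, for $H\ge H_\kappa$, the bound $R_n^{\rm eq}\le\kappa H/\lambda$ requires $n\ge c_\kappa n_{\rm eq}$.*

*Proof.* Put $a=\lambda/(nH)$ and

$$W=\Big(\frac1V+\frac nH\Big)^{-1}=\frac{H}{n(1+a)},\qquad z=\frac1{a^2W}=\frac{n^2}{\lambda}+\frac{n^3H}{\lambda^2}=(1+a)\frac{n^3H}{\lambda^2}.$$

Let $d$ be the least multiple of $1/a$ that is at least $\sqrt W/4$. Then $\|ad\|=0$ and $d^2/W\le2z+1/8$. If $z\le H/16$, then $d\le H/2$, because $W\le H$. Lemma 2 and (3) now give

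$$R_n^{\rm eq}\ge\tfrac18d^2e^{-4d^2/W}\ge cWe^{-8z}\qquad\text{whenever }z\le H/16.\tag{11}$$

The hypotheses of part 1 imply $H\ge3$ and $z\le1/9+1/27\le H/16$. So (11) proves part 1.

For part 3, (2) with $H\ge82\kappa$ gives $n\ge\lambda/(4\kappa H)$, that is, $a\le4\kappa$. Suppose that $n^3H/\lambda^2\le(\log H)/(160\kappa)$. Then $z\le(\log H)/32$ and $W\ge H/(5\kappa n)$. Also $\lambda/n\ge(\lambda H/\log H)^{1/3}\ge H^{1/2}$. By (11),

$$R_n^{\rm eq}\ge(c/\kappa)\,H^{1/4}\,H/\lambda,$$

which is a contradiction for large $H$. Thus $n$ is at least a constant (depending on $\kappa$) times each term of $n_{\rm eq}$.

For part 2, we may assume $H\ge H_0$. Let $C_1\ge1/c_0$ be a large constant and let $n\ge B=\lceil C_1n_{\rm eq}\rceil$. Merge the observations into $B$ groups of $\lfloor n/B\rfloor$ each, discarding the rest. Each group has dose $\mu\in[\lambda/(2B),\lambda/B]$, which lies in $[2,c_0H]$ for large $H_0$.

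Apply Lemma 4 with $J=[H,2H]$. Here $H/\lambda\le h^2\le2H/\lambda$ and $|J|^3/h\le\lambda^3$. Moreover,

$$B\ge C_1(\lambda\log2)^{1/3},\qquad\frac{BH}{\mu^2}\ge C_1^3\max\Big\{\frac{\lambda}{H^2},\log2H\Big\}\ge\frac{C_1^3}{3}\log\lambda .$$

For large $C_1$, both exponentials in Lemma 4 are at most $\lambda^{-4}$. The MSE is therefore at most $CH/\lambda$. ∎

### B. Comparison with Fisher Information

Since $1-A_\mu(\eta,\eta+d)=\mathcal I(\eta;\mu)d^2/8+o(d^2)$, Lemma 3 gives $\mathcal I(\eta;\mu)\ge c\mu/H$ for $2\le\mu\le c_0H$. At high yield, $\lceil\lambda/(c_0H)\rceil$ equal subacquisitions therefore have FI of the oracle order $\lambda/H$. By Lemma 1, order $\lambda/H$ subacquisitions are also necessary for this. Table I collects the three criteria.

**Table I.** Order of the number of subacquisitions needed to come within a large constant factor of the oracle, as $H\to\infty$.

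| Criterion | Any $\lambda\ge H$ | $\lambda=H$ |
|---|---|---|
| Fisher information | $\lambda/H$ | $1$ |
| Minimax MSE, best division | $\lambda/H+n_0$ | $\log\log H$ |
| Minimax MSE, equal division | $\lambda/H+(\lambda^2H^{-1}\log H)^{1/3}$ | $(H\log H)^{1/3}$ |

At $\lambda=H$, a fixed number of equal subacquisitions makes the Cramér–Rao bound $O(1)$. Yet by part 1 of Theorem 2, their minimax MSE still has order $H$, the same as with no time resolution. Two unequal subacquisitions reduce it to order $\sqrt{H\log H}$.

## V. Conclusion

The benefit of time resolution does not require isolating individual ions. Once the yield is known well enough, the ions in a long subinterval can be counted by rounding. Nearly all the difficulty lies in obtaining that initial accuracy, and a ladder of about $\log_2\log V$ subacquisitions is an order-optimal way to obtain it.

These are scaling laws, and the constants have not been optimized. They do not quantify the gain at the yields of 1 to 8 that are typical of FIB instruments [2]. The effect grows with yield, and yields in the hundreds have been measured for highly charged ions [14]. We have not treated doses below $H$, indirect detection, or reading times chosen adaptively from earlier counts.

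## Appendix A: Proof of Lemma 1

Let $Q(m,y)$ be the joint mass function of $(M,Y)$, with $Q(-1,y)=0$. The score of the pair is $Z=Y/\eta-M$, and

$$\mathcal I(\eta;\mu)=\mathrm E\big[\mathrm E[Z\mid Y]^2\big]\le\mathrm E Z^2=\mu/\eta.$$

This proves the first bound, and also the second when $u=\eta/\mu\ge1/2$.

For $u<1/2$, we use the shift device of Bobrovsky and Zakai [15]. Put $g=1-Q(M-1,Y)/Q(M,Y)$. Shifting the summation index gives $\mathrm E[g\mid Y]=0$ and $\mathrm E[Zg]=1$. It also gives

$$\mathrm E g^2=\mathrm E\Big[\frac{M+1}{\mu}e^{\eta/(M+1)}\Big]-1\overset{(a)}{\le}\frac1\mu+\sum_{r\ge1}\frac{u^r}{r}\le\frac1\mu+u+u^2 .$$

Step (a) expands the exponential and uses

$$\mathrm E(M+1)^{-s}\le s!\,\mathrm E\big[(M+1)\cdots(M+s)\big]^{-1}\le s!\,\mu^{-s},$$

where the expectations are of the reciprocals. Since $\mathrm E[Z\mid Y]=\mathrm E[Z-g/u\mid Y]$,

$$\mathcal I(\eta;\mu)\le\mathrm E(Z-g/u)^2\le\frac1u-\frac2u+\frac{1/\mu+u+u^2}{u^2}=\frac\mu{\eta^2}+1.\qquad∎$$

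## Appendix B: Bounds on the Affinity

### A. Proof of Lemma 2

Let $\pi$ be the Poisson$(\mu)$ mass function, let $M\sim\pi$, and put $\delta=d/H$. Poisson laws with means $x$ and $x'$ have affinity $\exp(-(\sqrt x-\sqrt{x'})^2/2)$.

For an integer $j\ge0$, pair $m$ ions at yield $H+d$ with $m+j$ ions at yield $H$. The Cauchy–Schwarz inequality, followed by Jensen's inequality, gives

$$-2\log A_\mu(H,H+d)\le\mathrm E\log\frac{\pi(M)}{\pi(M+j)}+H\,\mathrm E\big(\sqrt{M(1+\delta)}-\sqrt{M+j}\big)^2.\tag{12}$$

With $j=0$, the right side is at most $\mu H\delta^2/4=ad^2/4$. This proves the first bound, and also the second when $ad=\mu\delta\le1/2$.

Otherwise $\mu>1$. Take $j$ nearest to $\mu\delta$, so that $1\le j\le2\mu\delta$. By Jensen's inequality, the first term of (12) is at most

$$\sum_{i=1}^j\log(1+i/\mu)\le j^2/\mu\le4\mu\delta^2.$$

The second expectation in (12) is at most

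$$\mathrm E\frac{(M\delta-j)^2}{M+1}\overset{(a)}{\le}\frac{\mathrm E((M-1)\delta-j)^2}{\mu}\le3\delta^2+\frac{2\|\mu\delta\|^2}{\mu},$$

where (a) uses $\pi(m)/(m+1)=\pi(m+1)/\mu$. Substituting $\mu=aH$ and $\delta=d/H$ gives the second bound. ∎

### B. Proof of Lemma 3

Take $\eta'=\eta+d$ with $d>0$, and write $A=A_\mu(\eta,\eta')$. For any complex function $f$ of $Y$, Cauchy–Schwarz gives

$$|\mathrm E_\eta f-\mathrm E_{\eta'}f|^2\le4(1-A)\big(\mathrm E_\eta|f|^2+\mathrm E_{\eta'}|f|^2\big).\tag{13}$$

For $0<s\le1$, put $t=\arcsin s$. Then $e^{it}-1=is-\gamma$ with $0\le\gamma\le s^2$, and

$$\phi_\eta:=\mathrm E_\eta e^{itY}=\exp\big(\mu(e^{\eta(is-\gamma)}-1)\big).$$

By (13), $1-A\ge|\phi_\eta-\phi_{\eta'}|^2/8$.

*Part 2.* Put $s_0=\frac14\min\{(\mu H)^{-1/2},(\mu d)^{-1}\}$. The hypotheses give $Hs_0\ge25$, so we can choose $s\in[s_0/2,s_0]$ with $\eta s\in2\pi\mathbb Z$. Since $\mu\eta\gamma\le1/8$, we have $\phi_\eta\ge e^{-1/8}$. Furthermore,

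$$\phi_{\eta'}/\phi_\eta=e^w,\qquad w=\mu e^{-\eta\gamma}\big(e^{d(is-\gamma)}-1\big).$$

The inequalities $|\zeta|/4\le|e^\zeta-1|\le2|\zeta|$, valid for $|\zeta|\le1$, show that $c\mu ds\le|w|\le1$. Applying them again gives

$$|\phi_\eta-\phi_{\eta'}|\ge c\mu ds\ge c\min\{1,d\sqrt{\mu/H}\}.$$

*Part 1.* If $d>H/(100\sqrt\mu)$, use (13) with $f=Y-\mu\eta$. Both variances are at most $6\mu H^2$, so

$$1-A\ge\frac{\mu^2d^2}{4(12\mu H^2+\mu^2d^2)}\ge c.$$

Otherwise put $u=\mu^{-1/2}$ and $s_0=\frac14\min\{(\mu H)^{-1/2},u/d\}$. Again $Hs_0\ge25$, so we can choose $s\in[s_0/2,s_0]$ with $\eta s\equiv u\pmod{2\pi}$. Then

$$\log|\phi_\eta|=\mu(e^{-\eta\gamma}\cos u-1)\ge-\mu(\eta\gamma+u^2/2)\ge-1.$$

Since $u+ds\le5u/4<\pi/2$,

$$\log|\phi_\eta|-\log|\phi_{\eta'}|\ge\mu e^{-\eta\gamma}\big(\cos u-\cos(u+ds)\big)\ge c\sqrt\mu\,ds\ge c\min\{1,d/\sqrt H\}.$$

Hence $|\phi_\eta|-|\phi_{\eta'}|\ge c\min\{1,d/\sqrt H\}$. ∎

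## Appendix C: Proof of Lemma 4

Let $\eta_0$ be a grid point within $h$ of $\eta$. Revealing the ion counts can only increase the $\chi^2$ divergence between the laws of the batch. Therefore

$$1+\chi^2(\mathrm P_\eta\,\|\,\mathrm P_{\eta_0})\le\exp\Big(B\mu\big(e^{(\eta-\eta_0)^2/\eta_0}-1\big)\Big)\le e^{e-1},$$

because $(\eta-\eta_0)^2/\eta_0\le1/(B\mu)\le1$. For a grid point $\eta_j=\eta_0+jh$ with $j\ne0$,

$$\mathrm P_\eta(\widehat\eta=\eta_j)\overset{(a)}{\le}C\,\mathrm P_{\eta_0}(\widehat\eta=\eta_j)^{1/2}\overset{(b)}{\le}C\,A_\mu(\eta_0,\eta_j)^{B/2}.$$

Here (a) is Cauchy–Schwarz, and (b) is Markov's inequality for the square root of the likelihood ratio.

By Lemma 3, the right side is at most $C(e^{-cj^2}+e^{-cB})$ if $|j|h\le c_0H/\mu$. Otherwise it is at most $C(e^{-cB}+e^{-cBH/\mu^2})$, and this case occurs only if $|J|>c_0H/\mu$.

The error at $\eta_j$ is at most $\min\{(|j|+1)h,|J|\}$, and there are at most $|J|/h$ grid points other than $\eta_0$. Summing over $j$ proves the lemma. ∎

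## Appendix D: Proof of Proposition 2

### A. Constructing an Alias

Fix $2\le i\le n+1$. Apply the second bound of Lemma 2 for $k<i$ and the first for $k\ge i$. Since $\sum_ka_k/H=1/V$ and $1/H\le1/V$, (3) becomes

$$R\ge\frac{d^2}{8}\exp\Big(-4iT_id^2-2\sum_{k<i}\frac{\|a_kd\|^2}{a_k}\Big),\qquad0\le d\le H/2.\tag{14}$$

Let $u\in\{1,\tau\}$, and let $D>0$ satisfy $D^2>8Re^u$. Let $S\subset\{1,\dots,i-1\}$ be such that $a_kD$ is an integer for every $k<i$ outside $S$. Put $N_k=\lceil\sqrt{4i/(ua_k)}\,\rceil$. We claim that

$$\frac1{T_i}<\frac{8i}{u}\,D^2\prod_{k\in S}N_k^2.\tag{15}$$

Dirichlet's box principle gives an integer $j$ with $1\le j\le\prod_{k\in S}N_k$ and $\|ja_kD\|\le1/N_k$ for all $k\in S$. With $d=jD$,

$$2\sum_{k<i}\|a_kd\|^2/a_k\le u/2.$$

If (15) fails, then also $4iT_id^2\le u/2$. This implies $d^2\le\tau V/16\le H^2/8$, because $\bar R\le H^2$ gives $\tau\le2H$. So (14) applies and yields $R\ge D^2e^{-u}/8$, a contradiction. This proves (15).

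### B. Bounding the Tail Doses

Put $g_i=(16i)^{2i}$ and define

$$\beta_{p+1}=g_{p+1}\frac{\bar R}{\tau},\qquad\beta_i=g_i\,\beta_{p+1}^2\prod_{p+2\le k<i}\beta_k\quad(i\ge p+2).$$

Since $\tau\le\bar R$, we have $\beta_{p+1}\ge2$ and

$$2\beta_i\le\beta_{i+1}\le g_{i+1}\beta_i^2.\tag{16}$$

Set $\alpha_k=1$ for $k\le p$ and $\alpha_k=1/(\tau\beta_k)$ for $k>p$. We show that $T_k\ge\alpha_k$ for all $k\le n+1$.

This holds for $k\le p$ by hypothesis. Suppose that $i>p$ is the first index at which it fails. For $k<i$, we have $\alpha_i\le\alpha_k/2$, and the ordering of the doses gives

$$a_k\ge\frac{T_k-T_i}{i-k}\ge\frac{\alpha_k}{2i}.$$

Thus $N_k\le3i$ for $k\le p$. When $u=\tau$, also $N_k\le4i\sqrt{\beta_k}$ for $p<k<i$.

*Case $i=p+1$.* Use (15) with $u=1$, $D=5\sqrt{\bar R}$, and $S=\{1,\dots,p\}$. This gives

$$1/T_i<200\,i\,(3i)^{2i-2}\bar R\le g_i\bar R=1/\alpha_i,$$

a contradiction.

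*Case $i\ge p+2$.* Take $u=\tau$, and let $D$ be the least multiple of $1/a_{p+1}$ that is at least $5\bar R$. Then $D^2>8e\bar R^2\ge8Re^\tau$, and

$$D\le5\bar R+2i/\alpha_{p+1}\le3i\tau\beta_{p+1}.$$

Because $a_{p+1}D$ is an integer, we may take $S=\{1,\dots,i-1\}\setminus\{p+1\}$. Now (15) gives

$$\frac1{\tau T_i}<72\,i^3(4i)^{2i-4}\,\beta_{p+1}^2\prod_{p+2\le k<i}\beta_k\le\beta_i,$$

again a contradiction.

Hence $1/V=T_{n+1}\ge\alpha_{n+1}$, that is, $V/\tau\le\beta_{n+1}$. Iterating (16) gives

$$2^{p-n}\log\beta_{n+1}\le\log\frac{\bar R}{\tau}+\sum_{l\ge0}2^{-l}\log g_{p+1+l}\le\log\frac{\bar R}{\tau}+Cp^2 .\qquad∎$$
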